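# Stationarity and tail index of seasonal GARCH error terms: exact formulas and universal laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GARCH equations with one ordinary and one seasonal lag, which are natural models for the uncorrelated but dependent errors of a seasonal ARMA process. For Gaussian innovations with one ARCH and one GARCH coefficient, and for a family with Student innovations, we compute the top Lyapunov exponent, and hence the strict stationarity region, at every period. For long periods we obtain the tail index from two equations in gamma functions. For a general innovation law and small ARCH coefficients, we prove a two-term formula for the stationarity boundary, uniform in the period, and a square-root law for the tail index. The proofs identify the volatility with a directed polymer on a cylinder. Consequences for portmanteau tests and some numerical values are given.

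**AMS subject classifications:** Primary 62M10, 60G10; secondary 60K35, 62P05.

**Keywords:** Directed polymer, Lyapunov exponent, seasonal GARCH, strict stationarity, tail index, weak SARMA models.

## 1. Introduction

A GARCH noise with lags $s_1$ and $s_2$ is a solution $(\epsilon_t)_{t\in\mathbb Z}$ of
$$
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^2\big(\alpha_i\epsilon_{t-s_i}^2+\beta_i\sigma_{t-s_i}^2\big), \tag{1}
$$
where $\omega>0$, $\alpha_i,\beta_i\ge0$, $\alpha_1+\alpha_2>0$, and the $\eta_t$ are iid with mean 0 and variance 1. We take the lags coprime, since a common factor only splits the process into independent subsequences, and we write $s=\max(s_1,s_2)$. The seasonal GARCH model of period $s$ is the case $\{s_1,s_2\}=\{1,s\}$, and $s=1$ gives GARCH(1,1).

A stationary solution with finite variance is a weak white noise. Boubacar Maïnassara and Ilmi Amir [2] developed portmanteau tests for seasonal ARMA (SARMA) models driven by weak white noises. They assume strict stationarity and slightly more than four moments, and they experiment with ARCH errors having fewer moments. They close by proposing to adapt estimation and diagnostic checking to seasonal GARCH errors.

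Two numbers govern that programme. The top Lyapunov exponent $\gamma$ decides whether the noise exists [3], and $\gamma<0$ is the basic hypothesis of quasi-likelihood estimation [10]. The tail index $\kappa_*$ of $\epsilon_t^2$ decides which moments exist and how fast sample autocorrelations converge [1].

For GARCH(1,1) both are elementary: $\gamma=\mathbb E\log(\beta+\alpha\eta^2)$ by [23], and $\mathbb E(\beta+\alpha\eta^2)^{\kappa_*}=1$ by [21]. For higher orders they are defined through products of random matrices and are evaluated by simulation, which is itself delicate [17]. There are algebraic conditions for even moments [20], but these give neither $\gamma$ nor $\kappa_*$. Beyond $s=1$, the only exact values of $\gamma$ known to us are for $s=2$, where two Gaussian models reduce to the random continued fractions of Dyson [8] and of Letac and Seshadri [18].

We obtain three main results. Theorem 1 gives $\gamma$, for all lags, in a class containing Gaussian and Student models. Theorem 2 gives the stationarity region and the tail index of this class as $s\to\infty$. Theorem 4 treats general innovations and all four coefficients, when the ARCH coefficients are small. In the notation of Sections 2 and 3, it locates the stationarity boundary and the long-period tail index at
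$$
\log c\sim\frac{v}{2\ell}+\frac{v^2}{24\pi_1\pi_2}
\qquad\text{and}\qquad
\kappa_*^2\approx1-\frac{24\pi_1\pi_2\log c}{v^2}.
$$
Here $c$ is the sum of the coefficients, $\pi_i$ is the share of lag $s_i$ in that sum, $\ell$ is the mean lag, and $v$ is of order $(\alpha_1+\alpha_2)^2$. For GARCH(1,1) the corresponding relations are $\log c\sim v/2$ and $\kappa_*\approx1-2(\log c)/v$. A long season thus changes both orders of magnitude.

The starting observation is that $\sigma_t^2$ is the partition function of a directed polymer on a cylinder whose circumference is set by the period. Squared Gaussian innovations give the strict-weak polymer of [6, 24], and squared Student innovations give the inverse-beta polymer of [27]. We borrow the following ideas from that literature.

- The planar invariant laws and free energies of these models were found in [6, 26], following Seppäläinen [25]. Conditioned product laws on a cylinder appear, for the inverse-gamma model, in [5].
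- Real moments of the planar inverse-gamma model were computed in [11]. The moment identity we use is that of [9], in the polymer form of [16].
- The expressions $\frac1{2L}+\frac1{24}$ and $\frac{\kappa(\kappa^2-1)}{24}$ are known for the continuum stochastic heat equation; see [4, 12] and [14, 7]. Nakashima [22] proved the term of order $v^2$ for the free energy of the symmetric planar lattice polymer with general weights.
- Related comparison arguments are used in [13, 15].

To our knowledge, the identification with GARCH and the resulting formulas are new. So is the comparison in Proposition 3, which holds uniformly in the circumference and for moments of every positive order. All the polymer facts that we need are proved here.

Section 2 recalls the stationarity theory. Section 3 states the results and their consequences for diagnostic checking. Section 4 evaluates the formulas, Section 5 concludes, and the appendix contains the proofs.

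## 2. Stationary solutions of seasonal GARCH models

Put $Y_{i,t}=\beta_i+\alpha_i\eta_t^2$, and write $Y_i$ and $\eta$ for generic copies. We assume throughout:

**(B1):** $\mathbb E|\log Y_i|<\infty$ for $i=1,2$.

We use the notation
$$
c_i=\alpha_i+\beta_i,\qquad c=c_1+c_2,\qquad \pi_i=c_i/c,\qquad \ell=\pi_1s_1+\pi_2s_2 .
$$
Let $h_0=1$, $h_k=0$ for $k<0$, and
$$
h_k=Y_{1,-k}\,h_{k-s_1}+Y_{2,-k}\,h_{k-s_2}\quad(k\ge1),\qquad S=\sum_{k\ge0}h_k. \tag{2}
$$
Iterating (1) shows that every solution has $\sigma_0^2\ge\omega S$. Conversely, if $S<\infty$ almost surely, then $\omega S$ and its time shifts define a strictly stationary ergodic solution.

Let $\mathbf T_k$ be the $s\times s$ companion matrix of (2), and let $\|\cdot\|$ be the sum of the entries. The top Lyapunov exponent is
$$
\gamma=\lim_{k\to\infty}k^{-1}\log\|\mathbf T_k\cdots\mathbf T_1\|,
$$
where the limit holds almost surely and in mean. The criterion of Bougerol and Picard [3] states that a strictly stationary solution exists if and only if $\gamma<0$, and that it is then unique.

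The criterion applies to this choice of matrices. Indeed, $\gamma<0$ gives $S<\infty$. Conversely, coprimality makes $h_k$ positive for large $k$, so $S<\infty$ forces $\mathbf T_k\cdots\mathbf T_{k_0}\to0$ for some fixed $k_0$. By [3], an iid product with $\mathbb E\log^+\|\mathbf T_1\|<\infty$ that tends to zero almost surely has a negative exponent.

Since some $\alpha_i$ is positive, a stationary solution with $\mathbb E|\epsilon_t|^{2\kappa}<\infty$ exists if and only if $\mathbb ES^\kappa<\infty$. When $\gamma<0$, we define the tail index by
$$
\kappa_*=\sup\{\kappa\ge0:\ \mathbb ES^\kappa<\infty\}.
$$

## 3. Lyapunov exponent and tail index

### 3.1. Exact formulas

The solvable models are those satisfying the following assumption.

**(B2):** For some $a,A,B>0$ and $b\in(1,\infty]$, we have $Y_1=A\xi$ and $Y_2=B(1+\xi/b)$, where $\xi>0$ has a density proportional to $x^{a-1}q(x)$. Here $q(x)=(1+x/b)^{-a-b}$, with $q(x)=e^{-x}$ if $b=\infty$.

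There are two main examples, in which $\alpha,\beta>0$ are arbitrary and either lag may be the seasonal one. The first is the Gaussian model
$$
\sigma_t^2=\omega+\alpha\epsilon_{t-s_1}^2+\beta\sigma_{t-s_2}^2,\qquad \eta_t\sim\mathcal N(0,1), \tag{G}
$$
for which $(a,b,A,B)=(\frac12,\infty,2\alpha,\beta)$. The second is
$$
\sigma_t^2=\omega+\alpha\epsilon_{t-s_1}^2+\frac{\beta}{\nu-2}\,\epsilon_{t-s_2}^2+\beta\sigma_{t-s_2}^2, \tag{T}
$$
with standardized Student innovations having $\nu>2$ degrees of freedom. Here $(a,b,A,B)=(\frac12,\frac\nu2,\frac{2\alpha(\nu-2)}\nu,\beta)$. For instance, (T) contains the GARCH(1,1) model with coefficients $0.1$ and $0.8$ and $\nu=10$, augmented by any seasonal ARCH term.

For $0<\operatorname{Re}z<b$, set
$$
M_1(z)=A^z\,\Gamma(a+z)\,\frac{b^z\,\Gamma(b-z)}{\Gamma(b)},\qquad M_2(z)=B^z\,\frac{\Gamma(a+z)}{\Gamma(z)} .
$$
With $\psi=\Gamma'/\Gamma$, their logarithmic derivatives are
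$$
\phi_1(z)=\log A+\psi(a+z)+\log b-\psi(b-z),\qquad \phi_2(z)=\log B+\psi(a+z)-\psi(z).
$$
The factors and terms involving $b$ are omitted when $b=\infty$.

**Theorem 1.** *Assume (B2), and let $F=M_1^{s_2}M_2^{-s_1}$. For all coprime lags and every $\theta\in(0,b)$,*
$$
s_i\,\gamma=\frac{\int_{\mathbb R}\phi_i(\theta+\mathrm it)\,F(\theta+\mathrm it)\,dt}{\int_{\mathbb R}F(\theta+\mathrm it)\,dt},\qquad i=1,2. \tag{3}
$$
*The integrals converge absolutely and the denominator is positive. Hence (1) has a strictly stationary solution if and only if the numerator is negative.*

For the Gaussian model (G), the stationarity condition is therefore
$$
\int_{\mathbb R}\big\{\log(2\alpha)+\psi(z+\tfrac12)\big\}\,\Gamma(z)^{s_1}\,\Gamma(z+\tfrac12)^{s_2-s_1}\Big\{\frac{(2\alpha)^{s_2}}{\beta^{s_1}}\Big\}^{z}dt<0,\qquad z=1+\mathrm it .
$$

We turn to long periods. For $0\le\kappa<b$ and $0<\theta<b-\kappa$, let
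$$
\Lambda_i(\kappa,\theta)=\int_0^1\phi_i(\theta+\kappa u)\,du .
$$
The function $\Lambda_1$ increases strictly in $\theta$ and tends to $+\infty$ as $\theta\uparrow b-\kappa$. The function $\Lambda_2$ decreases strictly and tends to $+\infty$ as $\theta\downarrow0$. They are thus equal at exactly one point $\theta(\kappa)$. Their common value there is
$$
\rho(\kappa)=\min_\theta\max\{\Lambda_1(\kappa,\theta),\Lambda_2(\kappa,\theta)\}.
$$

**Theorem 2.** *Assume (B2).*

*(i) If $\rho(0)<0$, a strictly stationary solution exists for every pair of lags. If $\rho(0)>0$, there is none once $s$ is large enough.*

*(ii) If $\rho(0)<0$, the system*
$$
M_1(\theta+\kappa)=M_1(\theta),\qquad M_2(\theta+\kappa)=M_2(\theta) \tag{4}
$$
*has exactly one solution $(\theta_\infty,\kappa_\infty)$ with $\theta,\kappa>0$ and $\theta+\kappa<b$. For every pair of lags, $\kappa_*$ lies in the closed interval with endpoints $1$ and $\kappa_\infty$. As $s\to\infty$,*
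$$
\kappa_*=\kappa_\infty+O\Big(\frac{\log s}{s}\Big).
$$

### 3.2. General innovations

We now drop (B2), allow all four coefficients, and fix any innovation law satisfying:

**(B3):** $0<\operatorname{Var}(\eta^2)<\infty$.

Let $r_i=\alpha_i\sqrt{\operatorname{Var}(\eta^2)}/c_i$. Then $Y_i=c_i(1+r_i\zeta)$, where $\zeta$ is the standardized version of $\eta^2$. We number the lags so that $r_1\ge r_2$.

The solvable class can match these first two moments. For $r_1>r_2\ge0$, let $\mathcal M(r_1,r_2)$ be the model (B2) with
$$
a=\frac{1+r_1r_2}{r_1(r_1-r_2)},\quad b=2+\frac1{r_1r_2},\quad A=\frac{c_1(b-1)}{ab},\quad B=\frac{c_2(b-1)}{a+b-1}, \tag{5}
$$
where limits are taken if $r_2=0$. We have $\mathbb E\xi=\frac{ab}{b-1}$ and $\frac{\operatorname{Var}\xi}{(\mathbb E\xi)^2}=\frac{a+b-1}{a(b-2)}$. It follows that this model has $Y_i=c_i(1+r_i\zeta^*)$, where $\zeta^*$ is the standardized version of $\xi$.

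**Proposition 3.** *Assume (B3). Let $0<\tau<1/4$, and let $\kappa>0$ satisfy $\mathbb E|\eta|^{2\kappa}<\infty$. Let the superscripts $\pm$ refer to the models*
$$
\mathcal M^+=\mathcal M\big((1+2\tau)r_1,(1+\tau)r_2\big),\qquad \mathcal M^-=\mathcal M\big((1-\tau)r_1,(1-2\tau)r_2\big).
$$
*There is $r_0>0$, depending only on $\tau$, $\kappa$ and the law of $\eta$, with the following property. If $r_1\le r_0$, then for all $c_1,c_2>0$ and all lags,*
$$
\gamma^+\le\gamma\le\gamma^-,
$$
*and $\mathbb ES^\kappa$ lies between $\mathbb E(S^-)^\kappa$ and $\mathbb E(S^+)^\kappa$.*

To state the resulting laws, define
$$
v=(\pi_1r_1+\pi_2r_2)^2=\frac{(\alpha_1+\alpha_2)^2\operatorname{Var}(\eta^2)}{c^2},\qquad
\Delta_\infty=\frac{v^2}{24\pi_1\pi_2},\qquad \Delta=\frac v{2\ell}+\Delta_\infty .
$$
The small parameter is $\delta=\max\{r_1,r_2,v/(\pi_1\pi_2)\}$. It does not involve the lags, and it tends to zero when $\alpha_1,\alpha_2\to0$ with $\beta_1,\beta_2$ in a compact subset of $(0,\infty)$.

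**Theorem 4.** *Assume (B3). Let $0<\tau<1$, and let $\kappa>0$ satisfy $\mathbb E|\eta|^{2\kappa}<\infty$. There are $\delta_0,K>0$, depending only on $\tau$, $\kappa$ and the law of $\eta$, such that the following hold whenever $\delta\le\delta_0$.*

*(i) For every pair of lags, a strictly stationary solution exists if $\log c\le(1-\tau)\Delta$, and none exists if $\log c\ge(1+\tau)\Delta$.*

*(ii) If $\log c\le(1-\kappa^2-\tau)\Delta_\infty$ and $\ell\ge K\pi_1\pi_2v^{-1}\log(1/v)$, there is a stationary solution with $\mathbb E|\epsilon_t|^{2\kappa}<\infty$.*

*(iii) If $\log c\ge(1-\kappa^2+\tau)\Delta_\infty$, there is no such solution. This holds for every pair of lags when $\kappa\ge1$, and for all sufficiently large $s$ when $\kappa<1$.*

Part (i) describes the whole passage from short to long periods. The two terms of $\Delta$ are equal at $\ell=12\pi_1\pi_2/v$, and the condition on $\ell$ in (ii) exceeds this scale only by a logarithmic factor.

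### 3.3. Diagnostic checking in weak SARMA models

The tests of [2] place four conditions on the noise, labelled (A0), (A1), (A3) and (A4) there. It must be a strictly stationary ergodic weak white noise with a positive density near zero. For some $u>0$ it must also have a moment of order $4+2u$, and the powers of order $u/(2+u)$ of its strong mixing coefficients must be summable.

**Corollary 5.** *(i) Consider (G) or (T) with $\rho(0)<0$. If $\kappa_\infty>2$, these conditions hold for all large $s$. If $\kappa_\infty\le2$, they fail for every pair of lags.*

*(ii) Consider the Gaussian model $\sigma_t^2=\omega+\alpha'\epsilon_{t-1}^2+\beta\sigma_{t-1}^2+\alpha\epsilon_{t-s}^2$, with positive coefficients and $\alpha'+\beta+\alpha<1$. Then $\liminf_{s\to\infty}\kappa_*$ is at least the index $\kappa_\infty$ of model (T) with $\nu=2+\beta/\alpha'$.*

The index also matters when these conditions fail. For $1<\kappa_*<2$, the limit theory of [1] normalizes the sample autocorrelations of $n$ observations of the noise by $n^{1-1/\kappa_*}$ instead of $\sqrt n$. System (4) gives this exponent for long periods.

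## 4. Numerical illustrations

The values in this section are direct evaluations of the formulas for the Gaussian model (G).

### 4.1. The stationarity region

By Theorem 2(i), the long-period stationarity region lies below the curve
$$
\alpha=\tfrac12e^{-\psi(\theta+1/2)},\qquad \beta=e^{\psi(\theta)-\psi(\theta+1/2)},\qquad\theta>0 .
$$

| $\theta$ | $\alpha$ | $\beta$ | $\alpha+\beta$ |
|---|---|---|---|
| $0^+$ | 3.5621 | $0$ | 3.5621 |
| $1/2$ | 0.8905 | $1/4$ | 1.1405 |
| $1$ | 0.4821 | $4/e^2$ | 1.0234 |
| $3/2$ | 0.3276 | $e/4$ | 1.0072 |

The first row is the classical ARCH(1) bound of [23].

### 4.2. The tail index

System (4) reads
$$
(2\alpha)^\kappa\,\Gamma(\theta+\tfrac12+\kappa)=\Gamma(\theta+\tfrac12),\qquad (2\alpha)^\kappa\,\Gamma(\theta+\kappa)=\beta^\kappa\,\Gamma(\theta).
$$
The solution $(\theta,\kappa)=(2,7)$ corresponds to $\alpha\approx0.0980$ and $\beta\approx0.8920$. With these coefficients, $\mathbb E(\beta+\alpha\eta^2)^2\approx0.9994$ and $\mathbb E(\beta+\alpha\eta^2)^3\approx1.035$. The GARCH(1,1) noise therefore barely has a fourth moment and has no sixth. Once either coefficient is moved to a long enough seasonal lag, any given moment of order below 14 is finite.

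## 5. Conclusion

Seasonal GARCH noises admit explicit stationarity conditions at every period and explicit tail indices at long periods. Their tails can be much lighter than those of a GARCH(1,1) noise with the same coefficients, which widens the range of the portmanteau tests of [2].

We have not obtained a closed form for $\kappa_*$ at a fixed period. Theorem 4 requires each ARCH coefficient to be small relative to the GARCH coefficient at the same lag. Equations with more than two lags are not covered. With several seasonal periods they lead to polymers in higher dimension.

## Appendix A: Proofs

The letter $C$ denotes a positive constant that may change from line to line.

Under (B2), for $0<\theta<b$, we define two laws. Let $U=Au$, where $u$ has a density proportional to $u^{a+\theta-1}q(u)$. Let $V=B/w$, where $w$ is $\mathrm{Beta}(\theta,a)$. The beta and gamma integrals give
$$
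\mathbb E_\theta U^z=\frac{M_1(\theta+z)}{M_1(\theta)},\qquad \mathbb E_\theta V^z=\frac{M_2(\theta)}{M_2(\theta-z)} . \tag{6}
$$
The next lemma is the invariance property of [6, 26], in conditional form.

**Lemma A.1.** *Let $U$ and $V$ be independent with these laws. For each $R>0$, the conditional density of $U$ given $U/V=R$ is the density of $Y_1+RY_2$.*

*Proof.* Put $x=uw=BR/A$. The joint density of $(x,u)$ is proportional to $x^{\theta-1}(u-x)^{a-1}q(u)$ on $0<x<u$. Substitute $u=x+(1+x/b)\xi$, so that $q(u)=q(x)q(\xi)$. Given $x$, the variable $\xi$ then has a density proportional to $\xi^{a-1}q(\xi)$. Finally, $U=A\xi+RB(1+\xi/b)$. $\square$

**Proof of Theorem 1**

Let $n=s_1+s_2$. Let $\bar h_k$ follow the recursion in (2) from positive initial values $\bar h_{1-n},\dots,\bar h_0$, independent of the innovations. Put $U_k=\bar h_k/\bar h_{k-s_1}$, $V_k=\bar h_k/\bar h_{k-s_2}$ and
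$$
X_k=(\log U_{k-s_2+1},\dots,\log U_k;\ \log V_{k-s_1+1},\dots,\log V_k).
$$
These ratios join each index of the window $\{k-n+1,\dots,k\}$ to its translate by $s_1$ modulo $n$. Since the lags are coprime, they form a single cycle through the window. Hence $X_k$ lies in the hyperplane
$$
\mathcal H=\Big\{(u;u')\in\mathbb R^{s_2}\times\mathbb R^{s_1}:\ \sum u_j=\sum u'_j\Big\},
$$
and each point of $\mathcal H$ determines the values of $\bar h$ in the window up to a common factor.

To pass from $X_{k-1}$ to $X_k$, we delete the pair $(U_{k-s_2},V_{k-s_1})$, whose ratio is $R=\bar h_{k-s_2}/\bar h_{k-s_1}$. We then append
$$
U_k=Y_{1,-k}+R\,Y_{2,-k},\qquad V_k=U_k/R . \tag{7}
$$

Let $f_1$ and $f_2$ be the densities of $\log U$ and $\log V$ with parameter $\theta$. Since $f_1$ is positive and bounded, the function $\prod f_1(u_j)\prod f_2(u'_j)$ has a finite positive integral over $\mathcal H$. Let $\mu$ be the probability law that it defines. Under $\mu$, the coordinates other than $(u_1,u_1')$ determine $u_1-u'_1=\log R$. Given these coordinates, $u_1$ has a density proportional to $f_1(u)f_2(u-\log R)$.

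By Lemma A.1, the transition (7) redraws the pair $(u_1,u_1')$ from its conditional law and then permutes each block cyclically. Both operations preserve $\mu$. Taking $X_0\sim\mu$ therefore makes $(X_k)$ stationary.

The functions $f_1(u)$ and $uf_1(u)$ are bounded, continuous and integrable. By (6), their Fourier transforms are $M_1(\theta+\mathrm it)/M_1(\theta)$ and $M_1'(\theta+\mathrm it)/M_1(\theta)$, which decay exponentially. The characteristic function of $-\log V$ is $M_2(\theta)/M_2(\theta+\mathrm it)$. Parametrize $\mathcal H$ by the coordinates other than $u_1$ and apply Fourier inversion to the factor containing $u_1$. This gives
$$
\int_{\mathcal H}u_1^{\,p}\prod f_1(u_j)\prod f_2(u'_j)=\frac1{2\pi F(\theta)}\int_{\mathbb R}\phi_1(\theta+\mathrm it)^{p}F(\theta+\mathrm it)\,dt,\qquad p=0,1,
$$
with absolute convergence on both sides. So the denominator of (3) is positive, and the ratio with $i=1$ equals $\mathbb E\log U_0$.

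It remains to identify this mean. The vector $\mathbf h_k=(\bar h_k,\dots,\bar h_{k-s+1})'$ equals $\mathbf T_k\cdots\mathbf T_1\mathbf h_0$, and $\mathbf h_0$ is positive. Thus $k^{-1}\log\|\mathbf h_k\|\to\gamma$. The ratio $\|\mathbf h_k\|/\bar h_k$ is a function of the stationary state $X_k$, so $k^{-1}\log\bar h_k\to\gamma$ in probability. On the other hand,
$$
\frac1j\log\frac{\bar h_{js_1}}{\bar h_0}=\frac1j\sum_{l=1}^j\log U_{ls_1}
$$
converges in $L^1$ by the ergodic theorem. Taking means yields $s_1\gamma=\mathbb E\log U_0$.

The case $i=2$ follows because $F'=(s_2\phi_1-s_1\phi_2)F$ integrates to zero on the line. $\square$

**Representation by lattice paths**

Attach independent copies $\eta_x$ of $\eta$ to the sites $x=(x_1,x_2)\in\mathbb N^2$, where $0\in\mathbb N$, and write $|x|=x_1+x_2$. A unit step in direction $i$ arriving at $x$ has weight $Y_{i,x}=\beta_i+\alpha_i\eta_x^2$. The weight of a path is the product of the weights of its steps. Let $Z(x)$ be the total weight of the paths from $0$ to $x$, and let $m_\kappa(x)=\mathbb EZ(x)^\kappa$. These planar quantities do not depend on the lags.

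Call $\lambda(x)=x_1s_1+x_2s_2$ the level of $x$. The level increases strictly along a path. Two sites have the same level exactly when they differ by a multiple of $(s_2,-s_1)$.

Define $\tilde Z(x)$ like $Z(x)$, but with the innovation of time $-\lambda(y)$ at each site $y$. Then (2) gives $h_k=\sum_{\lambda(x)=k}\tilde Z(x)$, so
$$
S=\sum_x\tilde Z(x).
$$

The following lemma does not require (B2). We put $\chi(x)=\pi_2x_1-\pi_1x_2$ and $N(X)=(\mathbb EX^\kappa)^{1/\max(1,\kappa)}$ for $X\ge0$. The functional $N$ is subadditive, and it is multiplicative over independent factors.

**Lemma A.2.** *Let $\kappa>0$.*

*(a) If $\kappa\ge1$, then $\mathbb ES^\kappa\ge\sup_xm_\kappa(x)$. If $\kappa\le1$, then $\mathbb ES^\kappa\le\sum_xm_\kappa(x)$.*

*(b) Let $\max(x_1,x_2)<s$. If $m_\kappa(x)>1$, then $\mathbb ES^\kappa=\infty$. If $\mathbb E\log Z(x)>0$, then $S=\infty$ almost surely.*

*(c) If $\sum_xN(Z(x))<\infty$ and $\Sigma:=\sum_{|\chi(x)|\ge\ell/2-1}N(Z(x))<1$, then $\mathbb ES^\kappa<\infty$.*

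*Proof.* (a) We pass from $Z(x)$ to $\tilde Z(x)$ by identifying the variables of one level at a time. A path meets a level at most once. Given the other levels, the total weight is therefore $d_0+\sum_yd_y\eta_y^2$, with nonnegative coefficients. Put $d=\sum_yd_y$. For convex $f$, Jensen's inequality gives
$$
\mathbb Ef\Big(d_0+\sum_yd_y\eta_y^2\Big)\le\mathbb Ef(d_0+d\eta^2).
$$
Hence $\mathbb E\tilde Z(x)^\kappa\ge m_\kappa(x)$ for $\kappa\ge1$, with the reverse inequality for $\kappa\le1$. Both claims follow.

(b) The sites of the rectangle $[0,x]$ have distinct levels. Keeping only the paths through $x,2x,\dots,jx$ bounds $S$ from below by a product of $j$ independent copies of $Z(x)$. Let $j\to\infty$.

(c) Since $Z(0)=1$, the hypothesis forces $\ell>2$. Cut a path each time $\chi$ has moved by at least $\ell/2-1$ since the previous cut. Relative to its starting point, each piece stays in the strip $|\chi|<\ell/2$. The sites of this strip have distinct levels, because $\chi(s_2,-s_1)=\ell$.

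Fix the displacements of the complete pieces and of the last, incomplete one. The total weight of the corresponding paths is a product of factors, one for each piece. These factors are independent, since the pieces use disjoint ranges of levels. A piece with displacement $x$ contributes a factor distributed as a partial sum of the terms of $Z(x)$. Therefore
$$
N(S)\le\sum_{j\ge0}\Sigma^j\sum_xN(Z(x))<\infty. \qquad\square
$$

**Lemma A.3.** *Assume (B2), and let $0<\kappa<b$ and $L\ge2$.*

*(a) For all $x$ and $0<\theta<b-\kappa$, we have $m_\kappa(x)\le\exp\{\kappa x_1\Lambda_1(\kappa,\theta)+\kappa x_2\Lambda_2(\kappa,\theta)\}$.*

*(b) Some $x$ with $\max(x_1,x_2)=L-1$ satisfies $m_\kappa(x)\ge C^{-1}L^{-\max(1,\kappa)}e^{\kappa\rho(\kappa)|x|}$. The constant is independent of $L$ and locally bounded in $\kappa$.*

*(c) Some $x$ with $\max(x_1,x_2)=L-1$ satisfies $\mathbb E\log Z(x)\ge\rho(0)|x|-CL^{3/4}$.*

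*Proof.* Define $\hat Z$ like $Z$, but with new independent weights on the axes. Steps along the first axis have the law of $U$ with parameter $\theta$. Steps along the second have the law of $V$ with parameter $\theta+\kappa$.

Suppose first that the two parameters are equal. Around a unit square, the ratios of $\hat Z$ on the top and right edges are obtained from those on the bottom and left edges by the rule (7). By Lemma A.1, this rule preserves the product law of $(U,V)$. Sweeping the columns in turn, each from bottom to top, shows that the vertical ratios in any column are iid with the law of $V$. In particular, for $\kappa=0$,
$$
\mathbb E\log\hat Z(x)=x_1\phi_1(\theta)+x_2\phi_2(\theta). \tag{8}
$$

For $\kappa>0$, weighting the probability by $\hat Z(x_1,0)^\kappa$ changes the parameter of the first $x_1$ horizontal boundary weights from $\theta$ to $\theta+\kappa$. Under the new law, $\hat Z(x)/\hat Z(x_1,0)$ is a product of $x_2$ independent copies of $V$ with parameter $\theta+\kappa$. By (6),
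$$
\mathbb E\hat Z(x)^\kappa=\exp\{\kappa x_1\Lambda_1(\kappa,\theta)+\kappa x_2\Lambda_2(\kappa,\theta)\}. \tag{9}
$$

(a) The variable $\hat Z((1,1)+x)$ is at least $\hat Z(1,1)$ times an independent copy of $Z(x)$. Apply (9).

(b) Take $\theta=\theta(\kappa)$. Multiplying $A$ and $B$ by $e^{-\rho(\kappa)}$ multiplies $Z(x)$ by $e^{-\rho(\kappa)|x|}$, so we may assume $\Lambda_1=\Lambda_2=0$. Sorting paths by the step at which they leave the axes gives
$$
\hat Z(L,L)=\sum_{l=1}^{2L}W_lZ_l . \tag{10}
$$
Each $W_l$ has the form $\hat Z(j,0)Y_{2,(j,1)}$ or $\hat Z(0,j)Y_{1,(1,j)}$. Each $Z_l$ is independent of $W_l$ and is distributed as some $Z(x)$ with $\max(x_1,x_2)=L-1$. By (9), $\mathbb E\hat Z(L,L)^\kappa=1$ and $\mathbb EW_l^\kappa\le\max_i\mathbb EY_i^\kappa$. Hence $1\le C(2L)^{\max(1,\kappa)}\max_l\mathbb EZ_l^\kappa$.

(c) We use the same normalization with $\kappa=0$, and first bound the fluctuations of $\log Z(x)$. Reveal the antidiagonals $|y|=j$ one by one. For each $j$ we can write $\log Z(x)=T'_j+T_j$. Here $T'_j$ does not depend on antidiagonal $j$, and $e^{T_j}$ is a convex combination of the weights arriving on it, with coefficients independent of these weights. By convexity,
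$$
\mathbb Ee^{T_j}\le\max_i\mathbb EY_i,\qquad \mathbb Ee^{-aT_j/2}\le\max_i\mathbb EY_i^{-a/2}<\infty .
$$
The term $T_j'$ does not contribute to the $j$th martingale increment of $\log Z(x)$, so these increments are bounded in $L^4$. Burkholder's inequality gives $\mathbb E|\log Z_l-\mathbb E\log Z_l|^4\le CL^2$.

We also have $\mathbb E|\log W_l|^4\le CL^2$, because the logarithms of the boundary weights are centred. The maximum of $2L$ variables with such fourth moments has mean at most $CL^{3/4}$. From (8) and (10),
$$
0=\mathbb E\log\hat Z(L,L)\le\log(2L)+CL^{3/4}+\max_l\mathbb E\log Z_l . \qquad\square
$$

**Proof of Theorem 2**

By the implicit function theorem, $\theta(\kappa)$ and $\rho(\kappa)$ are smooth on $[0,b)$. We first show that $\rho'(\kappa)>0$ for $\kappa>0$. The ratio
$$
-\frac{\phi_2'(z)}{\phi_1'(z)}=\frac{\psi'(z)/\psi'(a+z)-1}{1+\psi'(b-z)/\psi'(a+z)}
$$
is positive and strictly decreasing on $(0,b)$, because $\psi'$ is decreasing and strictly log-convex.

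Let $\theta=\theta(\kappa)$, and choose a convex combination $G$ of $\phi_1$ and $\phi_2$ with $G(\theta)=G(\theta+\kappa)$. By the monotonicity above, $G$ first decreases and then increases on $[\theta,\theta+\kappa]$. Its average there, which is $\rho(\kappa)$, is thus smaller than $G(\theta)$. Differentiate the two identities $\kappa\rho(\kappa)=\int_{\theta(\kappa)}^{\theta(\kappa)+\kappa}\phi_i$ and take the same convex combination. This gives
$$
\rho(\kappa)+\kappa\rho'(\kappa)=G(\theta)>\rho(\kappa).
$$

Moreover, $\rho(\kappa)\ge\Lambda_1(\kappa,0^+)=\kappa^{-1}\log\mathbb EY_1^\kappa$, which tends to infinity as $\kappa\uparrow b$. So if $\rho(0)<0$, then $\rho$ has exactly one zero $\kappa_\infty$. System (4) says that $\Lambda_1=\Lambda_2=0$, so it has exactly one solution.

(i) If $\rho(0)<0$, Lemma A.3(a) gives
$$
m_\kappa(x)\le e^{\kappa\rho(\kappa)|x|}, \tag{11}
$$
which is summable for $0<\kappa<\kappa_\infty$. By Lemma A.2(a), $\mathbb ES^\kappa<\infty$ for $0<\kappa<\min(1,\kappa_\infty)$ and all lags. In particular, a stationary solution exists.

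If $\rho(0)>0$, apply Lemma A.3(c) with $L=s$ and then Lemma A.2(b). For large $s$, this gives $S=\infty$.

(ii) We have just seen that $\kappa_*\ge\min(1,\kappa_\infty)$. If $\max(1,\kappa_\infty)<\kappa<b$, then $m_\kappa$ is unbounded by Lemma A.3(b), so $\mathbb ES^\kappa=\infty$ by Lemma A.2(a). Hence $\kappa_*\le\max(1,\kappa_\infty)$.

For the rate, let $\kappa_\pm=\kappa_\infty\pm Ks^{-1}\log s$. Since $\rho'(\kappa_\infty)>0$, we have $\pm\rho(\kappa_\pm)\ge C^{-1}Ks^{-1}\log s$ for large $s$, with $C$ independent of $K$.

For $\kappa_-$, the sum $\Sigma$ of Lemma A.2(c) involves only sites with $|x|\ge\ell/2-1\ge s/C$. By (11), $\Sigma\le Cs^{2-K/C}$. For $\kappa_+$, Lemma A.3(b) with $L=s$ provides an $x$ with $\max(x_1,x_2)<s$ and $m_{\kappa_+}(x)\ge C^{-1}s^{K/C-C}$. Fix $K$ large. For large $s$, parts (c) and (b) of Lemma A.2 then give $\kappa_-\le\kappa_*\le\kappa_+$. $\square$

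**Proof of Proposition 3**

For $p\in\{0,\kappa\}$, let $f$ be defined by $f''(y)=y^{p-2}$ and $f(1)=f'(1)=0$. Then
$$
f(1+u\zeta)=u^2\zeta^2\int_0^1(1-t)(1+tu\zeta)^{p-2}dt . \tag{12}
$$
We claim that, in each of the three models,
$$
\mathbb Ef(1+u\zeta)=\tfrac12u^2\{1+o(1)\}\quad\text{as }r_1\to0,\ \text{uniformly in }0<u\le r_1, \tag{13}
$$
where $\zeta$ and $r_1$ are those of the model considered.

In the original model, $\zeta$ has a fixed law and is bounded below, so $1+tu\zeta\ge1/2$ for small $u$. The right side of (12), divided by $u^2$, is then at most $C(1+|\zeta|)^{\max(2,\kappa)}$. Dominated convergence gives (13).

In a model (5), both $a$ and $b$ are at least $r_1^{-2}$. The variable $W=1+r_1\zeta=\xi/\mathbb E\xi$ is distributed as $(G_a/a)\cdot(b-1)/G_b$, where $G_a$ and $G_b$ are independent gamma variables and the second factor is absent if $b=\infty$. Hence $\|W-1\|_4\le Cr_1$, that is, $\mathbb E\zeta^4\le C$, and $W^{p-2}\to1$ in $L^2$. Since $1+tu\zeta$ lies between $1$ and $W$,
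$$
|(1+tu\zeta)^{p-2}-1|\le|W^{p-2}-1| .
$$
Now (13) follows from (12) and the Cauchy–Schwarz inequality.

Let $T$ be either $\|\mathbf T_k\cdots\mathbf T_1\|$ or $h_0+\dots+h_k$. We replace the pairs $(Y_{1,t},Y_{2,t})$ one at a time by those of $\mathcal M^+$, or by those of $\mathcal M^-$. Given all the other pairs, $T$ is an affine function of the current pair, with nonnegative coefficients. Therefore
$$
T=\bar T(1+u\zeta),\qquad u=\mu_1r_1+\mu_2r_2,\qquad \mu_i\ge0,\quad\mu_1+\mu_2\le1 .
$$
The numbers $\bar T,\mu_1,\mu_2$ do not depend on the law chosen for the current pair, because the means $c_i$ are the same in the three models. The conditional expectations of $\log T$ and $T^\kappa$ are
$$
\log\bar T-\mathbb Ef(1+u\zeta)\quad(p=0),\qquad \bar T^\kappa\{1+\kappa(\kappa-1)\mathbb Ef(1+u\zeta)\}\quad(p=\kappa).
$$
We have $u^-\le(1-\tau)u$ and $u^+\ge(1+\tau)u$. If $r_0$ is small enough, (13) gives
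$$
\mathbb Ef(1+u^-\zeta^-)\le\mathbb Ef(1+u\zeta)\le\mathbb Ef(1+u^+\zeta^+)
$$
for all $\mu_1,\mu_2$. Every replacement thus moves the expectation in the same direction, and no error accumulates. Letting $k\to\infty$ proves both assertions. $\square$

**Proof of Theorem 4**

We first treat the solvable models (5). The symbols $O$ and $o$ refer to $\delta\to0$ and are uniform in the lags.

*Step 1: expansion of $\phi_1$ and $\phi_2$.* Put $b'=b-1$ and, for $0<y<b'$,
$$
p_1(y)=\frac{a(1-y/b')}{a+y},\qquad p_2(y)=\frac{y(1+a/b')}{a+y}.
$$
Then $p_1+p_2=1$, and $p_2$ increases from $0$ to $1$. The relation $\Gamma(z+1)=z\Gamma(z)$ gives, in any model (B2),
$$
\int_y^{y+1}\phi_i(z)\,dz=\log\frac{c_i}{p_i(y)} . \tag{14}
$$
Let $y_0$ solve $p_i(y_0)=\pi_i$, and put $z_0=y_0+\frac12$ and $g=\frac1{y_0}+\frac1{b'-y_0}$. Direct substitution gives
$$
\frac1{a+y_0}+\frac1{b'-y_0}=\pi_2g,\qquad \frac1{y_0}-\frac1{a+y_0}=\pi_1g,\qquad v=\frac{r_1^2a^2}{(a+y_0)^2}=\frac{\pi_1\pi_2g}{1-1/b'} . \tag{15}
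$$
Since $b\ge r_1^{-2}\to\infty$, we get $g\sim v/(\pi_1\pi_2)\to0$. Set $D=\pi_1\pi_2g^2$. Then
$$
\Delta_\infty\sim\frac D{24},\qquad \Delta\sim D\Big(\frac1{24}+\frac1{2g\ell}\Big). \tag{16}
$$

Both $y_0$ and $b'-y_0$ are at least $1/g$. We have $|\psi^{(k)}(z)|\le C(\operatorname{Re}z)^{-k}$ for $\operatorname{Re}z\ge1$ and $1\le k\le4$, and $\phi_2^{(k)}(z)=\int_0^a\psi^{(k+1)}(z+t)\,dt$. On any vertical strip of fixed width around $z_0$, (15) therefore yields
$$
|\phi_1^{(k)}|\le C\pi_2g^k,\qquad|\phi_2^{(k)}|\le C\pi_1g^k,\qquad k=1,2,3. \tag{17}
$$
At $y_0$, the right side of (14) equals $\log c$. Its derivative there is $\pi_2g$ for $i=1$ and $-\pi_1g$ for $i=2$. By (17), for bounded real $u$,
$$
\phi_1(z_0+u)=\log c+\pi_2g\{u+O(g)\},\qquad \phi_2(z_0+u)=\log c-\pi_1g\{u+O(g)\}, \tag{18}
$$
and the derivatives are $\pi_2g\{1+O(g)\}$ and $-\pi_1g\{1+O(g)\}$.

Let $H=\pi_1\phi_1+\pi_2\phi_2$. By (14),
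$$
\int_y^{y+1}H=\log c+\sum_i\pi_i\log\frac{\pi_i}{p_i(y)} .
$$
At $y_0$ this function has value $\log c$, first derivative $0$, and second derivative $\sum_i\pi_i(p_i'/p_i)^2=D$. Since $|H'''|\le CDg$ by (17), it follows that
$$
H''(z_0)=D+O(Dg),\qquad H'(z_0)=O(Dg),\qquad H(z_0)=\log c-\frac D{24}+O(Dg).
$$
Hence, for complex $u$ with bounded real part,
$$
H(z_0+u)=\log c+D\Big\{\frac{u^2}2-\frac1{24}+O\big(g(1+|u|^3)\big)\Big\}. \tag{19}
$$

*Step 2: the Lyapunov exponent.* We show that
$$
\ell\gamma=\log c-\{1+o(1)\}\Delta\qquad\text{when }\log c=O(\Delta). \tag{20}
$$
Write $\langle f\rangle=\int fF\,dt/\int F\,dt$ for the average on the line $\theta+\mathrm it$. Theorem 1 gives $\ell\gamma=\langle H\rangle$. By (18),
$$
(\log F)'(z_0+u)=(s_2-s_1)\log c+g\ell\{u+O(g)\}.
$$
Since $|s_2-s_1|\le\ell/(\pi_1\pi_2)$, (16) shows that this vanishes at a real point $u_*=O(\ell^{-1}+g)$. We take $\theta=z_0+u_*$.

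At this point $(\log F)''(\theta)\sim g\ell$, and (17) gives $|(\log F)'''|\le Cg^2\ell$ on the whole line. Because $g/\ell\to0$,
$$
F\big(\theta+\mathrm it/\sqrt{g\ell}\big)/F(\theta)\to e^{-t^2/2}\quad\text{for each }t. \tag{21}
$$

To dominate this convergence, we use the classical representation
$$
J(x):=-\log\Big|\frac{\Gamma(x+\mathrm it)}{\Gamma(x)}\Big|=\int_0^\infty\frac{(1-\cos ty)\,e^{-xy}}{y(1-e^{-y})}\,dy .
$$
Let $m=1/(2g)$. For $x\ge m$, the bound $1-e^{-y}\le y$ and the concavity of the logarithm give
$$
-J'(x)\ge\frac12\log\Big(1+\frac{t^2}{x^2}\Big)\ge\frac{m^2}{2x^2}\log\Big(1+\frac{t^2}{m^2}\Big).
$$
We also have
$$
-\log\Big|\frac{F(\theta+\mathrm it)}{F(\theta)}\Big|=s_2\{J(a+\theta)+J(b-\theta)\}+s_1\{J(\theta)-J(a+\theta)\}.
$$
Integrate the bound on $-J'$, using $J(\infty)=0$ and (15). For small $\delta$, the last expression is at least $\frac14m^2g\ell\log(1+t^2/m^2)$. So the left side of (21) has modulus at most $(1+t^2/Q)^{-Q/4}$, where $Q=\ell/(4g)\to\infty$. Once $Q\ge12$, this is at most $(1+t^2/12)^{-3}$.

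Dominated convergence now gives
$$
\langle t^2\rangle\sim\frac1{g\ell},\qquad \frac{\int|t|^k|F|\,dt}{\int F\,dt}=O\big((g\ell)^{-k/2}\big)\quad(0\le k\le3).
$$
Insert $u=u_*+\mathrm it$ in (19) and average. We obtain
$$
\frac{\ell\gamma-\log c}{D}=-\frac1{24}-\frac{1+o(1)}{2g\ell}+O\Big(u_*^2+\frac{|u_*|}{\sqrt{g\ell}}+g+\frac g{(g\ell)^{3/2}}\Big).
$$
Since $u_*^2\le Cg\{1+(g\ell)^{-1}\}$, the remainder is $O(\sqrt g)\{1+(g\ell)^{-1}\}$. Together with (16), this proves (20).

*Step 3: moments.* For $|u|\le1$, take $\theta=z_0+u-\kappa/2$. Averaging (18) and (19) over $[\theta,\theta+\kappa]$ gives
$$
\Lambda_1-\Lambda_2=g\{u+O(g)\},\qquad \pi_1\Lambda_1+\pi_2\Lambda_2=\log c+D\Big\{\frac{\kappa^2-1}{24}+\frac{u^2}2+O(g)\Big\}. \tag{22}
$$
The two functions $\Lambda_i$ therefore meet at $u=O(g)$, and
$$
\rho(\kappa)=\log c+\{\kappa^2-1+o(1)\}\Delta_\infty .
$$
Under the hypothesis of (iii) this is positive, so $m_\kappa$ is unbounded by Lemma A.3(b). Parts (a) and (b) of Lemma A.2 give (iii).

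For (ii), observe that
$$
x_1\Lambda_1+x_2\Lambda_2=|x|(\pi_1\Lambda_1+\pi_2\Lambda_2)+\chi(x)(\Lambda_1-\Lambda_2).
$$
Apply Lemma A.3(a) and (22) with $u^2=\tau/24$, choosing the sign of $u$ opposite to that of $\chi(x)$. With $C$ depending on $\tau$ and $\kappa$, this gives
$$
N(Z(x))\le\exp\{-(D|x|+g|\chi(x)|)/C\}.
$$
This bound is summable. For fixed $|x|$, the values of $\chi(x)$ are spaced by one, so the sum in Lemma A.2(c) satisfies
$$
\Sigma\le\frac C{Dg}\,e^{-g\ell/C}\le Cv^{-3}e^{-g\ell/C}.
$$
The hypothesis on $\ell$ gives $g\ell\ge\frac12K\log(1/v)$. Thus $\Sigma<1$ for large $K$, and (ii) follows.

*Step 4: general innovations.* Apply Proposition 3 with a tolerance $\tau'$ that is small in terms of $\tau$ and $\kappa$. The models $\mathcal M^\pm$ have the same $c$, $\pi_i$ and $\ell$ as the given model, and $\delta^\pm\le C\delta$. Their values of $v$, $\Delta$ and $\Delta_\infty$ differ from the given ones by factors $1+O(\tau')$.

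Under the hypothesis of (ii) or (iii), both $\mathcal M^+$ and $\mathcal M^-$ satisfy the same hypothesis with $\tau/2$ and $K/2$. Step 3 and Proposition 3 then give (ii) and (iii).

For (i), multiplying the four coefficients by a common factor leaves $\delta$ and $\Delta$ unchanged, and $S$ increases with that factor. It is thus enough to treat $\log c=(1\mp\tau)\Delta$. By (20), we have $\gamma\le\gamma^-<0$ in the first case and $\gamma\ge\gamma^+>0$ in the second. $\square$

**Proof of Corollary 5**

(i) If $\kappa_\infty\le2$, Theorem 2 gives $\kappa_*\le2$ for all lags, so no moment of order above four exists.

If $\kappa_\infty>2$, such a moment exists for large $s$. The noise is then a stationary ergodic martingale difference, and $\sigma_t\eta_t$ has a positive density. By a theorem of Boussama (see [19]), a strictly stationary GARCH process is geometrically $\beta$-mixing when its innovations have a finite moment of some positive order and a density that is positive near zero. This gives the mixing condition.

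(ii) For the stated model (T), identity (14) at $y_0$ gives $\rho(1)=\log c<0$. Hence $\rho(0)<0$ and $\kappa_\infty>1$.

The two models have the same coefficients. A squared standardized Student variable is the product of a squared standard Gaussian variable and an independent variable of mean one. Each path uses each innovation at most once, so the Gaussian sum $S$ is a conditional expectation of the Student one. For $1\le\kappa<\kappa_\infty$, Jensen's inequality and Theorem 2 show that its moment of order $\kappa$ is finite for all large $s$. $\square$
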